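# Resilient Goal Coverage in Multi Goal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Summary

One reason to learn a mixture of policies that visits many goals is that some goals may later be lost. We ask how many policies must be stored so that, whichever $k$ goals fail, re-weighting them restores near-optimal coverage. The answer is $\Theta(1/\epsilon)^{k+1}$ for accuracy $\epsilon$, however many states and goals there are.

## Contribution(s)

1. This paper shows that the worst-case optimality gap of the best $K$ stored policies after $k$ goal failures is $\Theta(K^{-1/(k+1)})$, with absolute constants.
   **Context:** The $O(1/K)$ rate of Singh et al. (2025) is the case $k=0$.
2. This paper gives an algorithm that attains this rate with one RL call per stored policy.
   **Context:** The algorithm uses rollouts and never enumerates the goals.
3. This paper shows that $16k+1$ policies can always retain an $\Omega(1/\sqrt k)$ fraction of the optimal return, and that polynomially many policies cannot improve this order.
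   **Context:** Earlier bounds of this kind (Barvinok, 2014) depend on the total number of goals in place of $k$.

## Abstract

In Multi Goal Reinforcement Learning, an agent learns a policy mixture that visits goal states often and evenly. We study what happens when up to $k$ goals fail after training and the agent may only change the weights of its policies. We prove that $\Theta(1/\epsilon)^{k+1}$ deterministic policies are necessary and sufficient to stay within $\epsilon$ of the new optimum. The constants depend on neither $k$, the size of the MDP, nor the horizon. The upper bound comes from a pruned search over failure sets, guided by visitation frequencies. The lower bound comes from a multilevel code. If a failed goal also ends the episode, the tight bound grows by a factor $(1-\gamma)^{-k}$. For smaller collections we find a plateau: $k$ policies may retain none of the optimal return, $16k+1$ retain an $\Omega(1/\sqrt k)$ fraction, and any polynomial number may retain only $O(1/\sqrt k)$.

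## 1 Introduction

Many tasks in Reinforcement Learning (RL) have several acceptable outcomes. A robot may dock at any of several stations, and a generative agent may produce any of several valid molecules. Singh et al. (2025) formalize such tasks as Multi Goal RL, with an objective that rewards both the frequency and the diversity of goal visits. Their algorithm, Dense and Diverse Goal Coverage (DDGC), builds a mixture of $K$ policies with optimality gap $O(1/K)$, up to estimation error.

Part of their motivation is resilience, since an agent that relies on a few goals breaks when those goals are withdrawn. Their guarantee, however, concerns the goals present during training. Even the exact maximizer of their objective can become worthless when one goal fails (Supplementary A).

We ask what resilience costs. An agent trains and stores a pool of policies. An arbitrary set of at most $k$ goals then fails. The agent cannot retrain, but it may choose new mixture weights. *How large must the pool be for some choice of weights to remain nearly optimal?*

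With $N$ goals, training a mixture for each failure set takes about $N^k$ runs of DDGC. A better approach branches only on goals that have visitation frequency at least $\epsilon/k$, and takes about $(k/\epsilon)^k$ runs. We show that the factor $k^k$ can be removed and that the resulting bound is tight.

**Our Contributions.** The table lists worst-case numbers of deterministic policies. Here $c>0$ is an absolute constant, $\epsilon$ is below an absolute constant, and $H=1/(1-\gamma)$.

| Guarantee after any $k$ failures | Sufficient | Necessary | Theorems |
|---|---|---|---|
| Gap at most $\epsilon$ | $2(5/\epsilon)^{k+1}$ | $(c/\epsilon)^{k+1}$ | 3.4, 4.2 |
| Same, if failed goals end the episode | $2H^k(5/\epsilon)^{k+1}$ | $H^k(c/\epsilon)^{k+1}$ | 4.3 |
| Fraction $1/(12\sqrt k)$ of optimal return | $16k+1$ | $k+1$ | 5.1, 5.2 |
| Fraction $\alpha\in[\frac1{12\sqrt k},\frac1{12}]$ | $e^{O(\alpha^2k\log(1/\alpha))}$ | $e^{\Omega(\alpha^2k)}$ | 5.1, 5.2 |
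| Fraction $1-\epsilon$ | $\sum_{t=0}^k\epsilon^{-t}$ | $(200\epsilon)^{-k}$ | 5.3 |

### 1.1 Prior Works

We group earlier work by topic and say how each setting differs from ours.

**Policy Mixtures for Concave Objectives.** Hazan et al. (2019) and Singh et al. (2025) apply the Frank–Wolfe method with an RL subroutine. Jaggi (2013) analyzes the method and shows that order $1/\epsilon$ components can be necessary. These results treat one fixed objective. We use DDGC and this standard analysis as a subroutine.

**Policy Portfolios.** Kumar et al. (2020) learn diverse policies for adaptation to perturbed environments. Zahavy et al. (2021) build a set of policies for the worst reward in a Euclidean ball. Engelen et al. (2026) and Lutz et al. (2026) study the computation of small portfolios with low regret for a given uncertain MDP. Our question is how large a portfolio must be in the worst case when only a few of many goals change.

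**Sparse Approximation of Convex Sets.** Treating each goal as a separate objective gives approximate Pareto sets of size exponential in $N$ (Papadimitriou and Yannakakis, 2000). Lemma 3.1 of Barvinok (2014) gives $4N$ policies that retain a $1/(3\sqrt N)$ fraction of the return. The same square root appears in sketches of valuation functions (Badanidiyuru et al., 2012). Theorem 5.1 replaces $N$ by $k$ in both the size and the fraction.

**Representative Families.** Any family of $a$-element sets has a subfamily of size at most $\binom{a+k}{k}$ that avoids a given $k$-set whenever the full family does (Bollobás, 1965; see also Frankl, 1982). Monien (1985) constructs such subfamilies with a search tree of size $\sum_{t\le k}a^t$. This is the closest earlier idea. It requires small supports, whereas a policy may visit arbitrarily many goals. Theorem 5.3 is a weighted analogue with no restriction on supports.

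**Other Related Works.** Deletion-robust submodular maximization (Mirzasoleiman et al., 2017) stores ground elements and builds a solution from the survivors. Drygala et al. (2024) store complete solutions, for a known distribution over value functions on a matroid. We store complete policies and face worst-case failures.

## 2 Preliminaries

**MDP.** We consider a finite MDP with states $\mathcal S$, goal states $\mathcal S^+\subseteq\mathcal S$, a fixed start distribution and discount factor $\gamma\in(0,1)$. A state is recognized as a goal when it is visited. For a vector $x$ and a set $A$, write $x(A)=\sum_{s\in A}x(s)$.

**Policy, Pool & Policy Mixture.** Policies are deterministic and stationary unless stated otherwise. A *pool* $P$ is a nonempty set of policies. A mixture $\bar\pi\in\Delta(P)$ draws one policy from $P$ at the start of each episode.

**Discounted Marginal State Distribution.** Let
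$$d[\bar\pi](s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=s\mid\bar\pi].$$
Mixtures, randomized stationary policies and history-dependent policies all generate the same polytope of such distributions (Puterman, 1994, Sections 5.5 and 6.9). Stopping a rollout with probability $1-\gamma$ before each transition and recording its last state gives one sample from $d[\bar\pi]$.

**Goal Failures.** A *failure set* is a set $B\subseteq\mathcal S^+$ with $|B|\le k$. Its states stop counting as goals. The dynamics do not change, except in Section 4.2.

### 2.1 Optimization Objective

After $B$ fails, the normalized return and the objective of Singh et al. (2025) become
$$J_B(\bar\pi)=d[\bar\pi](\mathcal S^+\setminus B),\qquad
\mathcal Z_B(\bar\pi)=\sum_{s\in\mathcal S^+\setminus B}\Big(d[\bar\pi](s)-\tfrac12d[\bar\pi](s)^2\Big).$$
Let $J_B^*$ and $\mathcal Z_B^*$ be their maxima over all mixtures, and let $h_B(\bar\pi)=\mathcal Z_B^*-\mathcal Z_B(\bar\pi)$. We measure a pool by its *gap* and its *retention*:
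$$\mathrm{gap}_k(P)=\max_{|B|\le k}\ \min_{\bar\pi\in\Delta(P)}h_B(\bar\pi),\qquad
\mathrm{ret}_k(P)=\min_{|B|\le k}\ \max_{\pi\in P}\frac{J_B(\pi)}{J_B^*},$$
with $0/0=1$. Both compare the pool with retraining from scratch. Since $J_B/2\le\mathcal Z_B\le J_B$, retention also determines the retained fraction of $\mathcal Z_B^*$ within a factor of two.

**Lemma 2.1.** *If $T\subseteq B$, then $h_B(\bar\pi)\le h_T(\bar\pi)+d[\bar\pi](B\setminus T)$.*

*Proof.* On $[0,1]$ we have $0\le x-x^2/2\le x$. Hence $\mathcal Z_B^*\le\mathcal Z_T^*$ and $\mathcal Z_B(\bar\pi)\ge\mathcal Z_T(\bar\pi)-d[\bar\pi](B\setminus T)$. ∎

## 3 Algorithm

> **Algorithm 1: Resilient Goal Coverage**
>
> **Input:** MDP, number of failures $k$.
> **Initialize:** $\mathcal T_0=\{\emptyset\}$ and $w(\emptyset)=1$.
> **Hyper-parameters:** $\theta$ (pruning level), $L$ (iterations), $n$ (samples per estimate).
>
> For $t=0,\dots,k$:
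> 1. For each $T\in\mathcal T_t$, set $\bar\pi_T\gets\mathrm{DDGC}(T)$. Let $\hat d_T$ be the empirical distribution of $n$ fresh samples from $d[\bar\pi_T]$.
> 2. If $t<k$, give each set $T'$ of $t+1$ goals the weight
> $$w(T')=\sum_{s\in T':\ T'\setminus\{s\}\in\mathcal T_t}w(T'\setminus\{s\})\,\hat d_{T'\setminus\{s\}}(s),$$
> and set $\mathcal T_{t+1}\gets\big\{T':w(T')\ge\theta^{t+1}/\binom k{t+1}\big\}$.
>
> **Return** $(\bar\pi_T,\hat d_T)$ for all $T\in\mathcal T=\bigcup_t\mathcal T_t$. The pool consists of the components of these mixtures.
>
> **When $B$ fails:** follow $\bar\pi_T$, where $T\in\mathcal T$ minimizes $\hat d_T(B\setminus T)$ subject to $T\subseteq B$.

> **Algorithm 2: DDGC$(T)$** (Singh et al., 2025, with the goals in $T$ removed)
>
> Start from any mixture $\bar\pi_0$. For $i=1,\dots,L$:
> 1. Let $\hat d$ be the empirical distribution of $n$ fresh samples from $d[\bar\pi_{i-1}]$.
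> 2. Set $r(s)=1-\hat d(s)$ on $\mathcal S^+\setminus T$ and $r(s)=0$ elsewhere. Set $\mu_i\gets\mathrm{RL}(r)$.
> 3. Set $\bar\pi_i\gets(1-\lambda_i)\bar\pi_{i-1}+\lambda_i\mu_i$, where $\lambda_i=2/(i+1)$.
>
> **Return** $\bar\pi_L$.

By Lemma 2.1, a mixture trained without $T$ is hurt only by the loss of goals that it visits often. Algorithm 1 therefore passes weight from $T$ to $T\cup\{s\}$ in proportion to the visits to $s$. Only goals seen in rollouts receive weight.

Sets reached in different orders are merged before pruning. A failure set has $k!$ orderings but only $2^k$ subsets, which is why no factor $k^k$ appears.

**Assumption 3.1.** (RL Subroutine) For every $r:\mathcal S\to[0,1]$, the policy $\mu=\mathrm{RL}(r)$ satisfies $\langle d[\mu],r\rangle\ge\max_\pi\langle d[\pi],r\rangle-\eta$.

If the subroutine only succeeds with high probability, a union bound over its calls applies.

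**Lemma 3.2.** (proved in Supplementary B) *If every estimate in Algorithm 2 has Euclidean error at most $\xi$, then $h_T(\bar\pi_L)\le\frac4{L+1}+2\xi+\eta$.*

The next lemma holds for every outcome of the sampling.

**Lemma 3.3.** (proved in Supplementary C) *We have $|\mathcal T|\le(1+1/\theta)^k$. Moreover, every failure set $B$ contains some $T\in\mathcal T$ with $\hat d_T(B\setminus T)<2\theta$.*

**Theorem 3.4.** *Let $k\ge0$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Set*
$$\theta=\frac\epsilon4,\quad L=\Big\lfloor\frac{10}\epsilon\Big\rfloor,\quad \xi=\frac{\epsilon}{10(2+\sqrt k)},\quad
n=\Big\lceil\xi^{-2}\big(1+\sqrt{\ln(E/\delta)}\big)^2\Big\rceil,$$
*where $E=(L+1)(1+1/\theta)^k$. Algorithm 1 makes at most $2(5/\epsilon)^{k+1}$ RL calls and stores at most that many policies. With probability at least $1-\delta$, the mixture it selects satisfies $h_B\le\epsilon+\eta$ for all failure sets $B$ simultaneously.*

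*Proof.* By Lemma 3.3 there are at most $L(1+4/\epsilon)^k\le2(5/\epsilon)^{k+1}$ calls and at most $E$ estimates. Since $\lambda_1=1$, every stored policy comes from a call.

An empirical distribution of $n$ samples has expected squared Euclidean error at most $1/n$. Changing one sample moves it by at most $\sqrt2/n$. McDiarmid's bounded differences inequality therefore gives
$$\Pr\big[\|\hat d-d\|_2>n^{-1/2}+u\big]\le e^{-nu^2}.$$
Apply this to each estimate, conditionally on the past. With probability at least $1-\delta$, all errors are at most $\xi$.

On this event, the selected $T$ has $d[\bar\pi_T](B\setminus T)\le2\theta+\sqrt k\,\xi$. Lemmas 2.1 and 3.2 give
$$h_B(\bar\pi_T)\le\frac4{L+1}+2\theta+(2+\sqrt k)\xi+\eta\le0.4\epsilon+0.5\epsilon+0.1\epsilon+\eta.\qquad∎$$

Taking $\eta=0$ shows that every MDP has a pool of this size with $\mathrm{gap}_k\le\epsilon$. If randomized policies may be stored, each $\bar\pi_T$ can be replaced by one policy, and $(5/\epsilon)^k$ suffice.

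**Failures discovered by visiting.** The agent need not be told $B$. Suppose it learns that a goal has failed only on visiting it, and episodes stop at a geometric time as in Section 2. In each episode, let it follow the mixture $\bar\pi$ selected for the set $F\subseteq B$ of failures seen so far. Lemma 2.1 gives $h_B(\bar\pi)\le\epsilon+\eta+d[\bar\pi](B\setminus F)$. The last term is at most the probability that $F$ grows in this episode, and $F$ grows at most $k$ times. The expected sum of $h_B$ over $m$ episodes is therefore at most $m(\epsilon+\eta)+k$.

## 4 Lower Bounds

### 4.1 Goals That Stop Paying

We need many distributions, each of which avoids its own failure set and gives noticeable mass to every other one. Uniform distributions on a product set lose a factor $\log(1/\epsilon)$ per failure (Supplementary H). We avoid this loss by weighting goals at several scales and protecting each scale with its own binary code. The code is a multilevel code in the sense of Imai and Hirakawa (1977).

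**Lemma 4.1.** (proved in Supplementary D) *Let $k,m\ge1$ and $q=2^m$. On a set $\Omega$ of $kq$ elements there are at least $(q/2)^k$ pairs $(p_c,B_c)$, where $p_c\in\mathbb R^\Omega_{\ge0}$ and $|B_c|=k$, such that:*

1. *all $p_c$ have the same total mass $\sigma\in[1/3,1]$;*
2. *$p_c(B_c)=0$, and $p_c(B_{c'})>1/(50q)$ whenever $c'\ne c$;*
3. *$\|p_c\|_2^2\le2/q$.*

**Theorem 4.2.** *Let $c_0=5\cdot10^{-6}$. For all $k\ge0$, $\epsilon\in(0,1]$ and $\gamma\ge1/2$, there is an MDP with $O((k+1)/\epsilon)$ states in which every pool with $\mathrm{gap}_k\le\epsilon$ has at least $(c_0/\epsilon)^{k+1}$ policies. If randomized policies may be stored, at least $(c_0/\epsilon)^k$ are needed.*

*Proof.* The claim is trivial for $\epsilon>10^{-5}$. Otherwise choose a power of two $q\ge2$ with $10^{-5}/\epsilon<q\le2\cdot10^{-5}/\epsilon$, and take the pairs from Lemma 4.1. For $k=0$, take the single pair $(0,\emptyset)$ with $\Omega=\emptyset$ and $\sigma=0$.

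The goals are $\Omega$ together with $10^4q$ further states $g_\ell$. By Supplementary A, there is an MDP with one decision state in which action $(c,\ell)$ has marginal
$$\tfrac1{200}\,p_c+\tfrac14\,\mathbf 1_{g_\ell}$$
on the goals. Call $c$ the *type* of this action. Without failures, every action has return $V=\sigma/200+1/4$.

Suppose $B_c$ fails. The uniform mixture of the actions of type $c$ shows that
$$\mathcal Z^*_{B_c}\ge V-\frac1{200^2q}-\frac1{32\cdot10^4q}>V-\frac{3\cdot10^{-5}}q.$$
Hence a mixture with $h_{B_c}\le\epsilon$ has $\mathcal Z_{B_c}>V-5\cdot10^{-5}/q$. This has two consequences.

- It gives weight more than $1/2$ to type $c$. Otherwise
$$\mathcal Z_{B_c}\le J_{B_c}\le V-\frac12\cdot\frac1{200}\cdot\frac1{50q}=V-\frac{5\cdot10^{-5}}q.$$
- It uses more than $q$ actions of type $c$. Otherwise at most $q$ of the goals $g_\ell$ together carry mass at least $1/8$. Cauchy–Schwarz then gives $\mathcal Z_{B_c}\le V-1/(128q)$.

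So the pool has more than $q$ policies of each type, and $q(q/2)^k\ge(c_0/\epsilon)^{k+1}$.

For randomized policies, the first consequence shows that for each $c$ some stored policy plays type $c$ with probability more than $1/2$. These policies are distinct, so there are at least $(q/2)^k$. ∎

Together, Theorems 3.4 and 4.2 give, for all $k\ge0$ and $K\ge1$,
$$c_0\,K^{-1/(k+1)}\ \le\ \sup_{\text{MDPs}}\ \min_{|P|\le K}\ \mathrm{gap}_k(P)\ \le\ 10\,K^{-1/(k+1)}.$$
The hard MDP has a single decision state, so switching between stored policies within an episode does not help. The lower bound also applies to the number of RL calls of any method that stores only policies returned by those calls.

### 4.2 Goals That End the Episode

A failed goal may also be a dead end. In the *trap model*, visiting $B$ sends the agent to an absorbing non-goal state, and $\mathcal Z_B$ is evaluated in this modified MDP. Each failure now costs a factor of the horizon.

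**Theorem 4.3.** (proved in Supplementary E) *Let $H=1/(1-\gamma)\ge2$ and $\epsilon\le10^{-5}$. In the trap model, every MDP has a pool of at most $2H^k(5/\epsilon)^{k+1}$ policies with $\mathrm{gap}_k\le\epsilon$. Some MDP requires $H^k(c_1/\epsilon)^{k+1}$ policies, where $c_1>0$ is an absolute constant.*

## 5 Retained Return

We return to the model of Section 2. A pool of size polynomial in $k$ cannot guarantee a vanishing gap, so we ask what fraction of the return it can keep.

With $k$ policies the fraction can be zero. To see this, take $k+1$ actions leading to distinct absorbing goals, and let the goals reached by the pool fail. A linear number of policies is enough to avoid this.

**Theorem 5.1.** (proved in Supplementary F) *For all $1\le j\le k$, every MDP has a pool of at most $8k+\sum_{i=0}^j\binom{8k}i$ policies with*
$$\mathrm{ret}_k\ge\frac1{9+\sqrt{8k/j}}\ge\frac1{12}\sqrt{\frac jk}.$$
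*In particular, $16k+1$ policies retain a $1/(12\sqrt k)$ fraction.*

The proof maximizes a different measure of diversity, $\sum_{s\in\mathcal S^+}\ln(d(s)+\tau)$. This is a regularized form of proportional fairness (Kelly, 1997). We tune $\tau$ so that the maximizer effectively covers $4k$ goals, by analogy with effective dimension in ridge regression. At most $8k$ goals then need individual attention.

**Theorem 5.2.** (proved in Supplementary G) *For all $k\ge16$ and $K\ge1$, there is an MDP in which every pool of at most $K$ policies has*
$$\mathrm{ret}_k\le\min\left\{\frac{8\ln K}{\sqrt k\,\ln k},\ \ 20\sqrt{\frac{\ln(K+1)}k}\right\}.$$

This uses standard families of nearly disjoint sets, as in Nisan and Wigderson (1994) and Badanidiyuru et al. (2012). For $K=k^t$ the bound is $8t/\sqrt k$. Thus growing the pool from $16k+1$ policies to any fixed power of $k$ improves the worst-case retention by at most a constant factor.

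At the other end of the range, the dependence on $\epsilon$ is again tight.

**Theorem 5.3.** (proved in Supplementary H) *For $k\ge1$ and $\epsilon\in(0,1)$, every MDP has a pool of at most $\sum_{t=0}^k\epsilon^{-t}$ policies with $\mathrm{ret}_k\ge1-\epsilon$. Some MDP requires $(200\epsilon)^{-k}$ policies.*

## 6 Conclusion

We determined how many policies a Multi Goal RL agent must store to withstand $k$ goal failures. Each failure multiplies the requirement by $\Theta(1/\epsilon)$, or by $\Theta(H/\epsilon)$ if failed goals end the episode. The total number of goals plays no role, and a pruned search around DDGC attains the bound.

Some questions remain. We have not optimized the constants, and the upper and lower ones are far apart. For intermediate retention $\alpha$, our bounds differ by a factor $\log(1/\alpha)$ in the exponent. The upper bounds of Section 5 are existence results, and we have not analyzed sample-based versions of them.

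# Supplementary Materials

## A Diversity Does Not Imply Resilience

We first record a construction used in several proofs. Let $\{x_a\}$ be finitely many nonnegative vectors on a set of goals, each of total mass at most $\gamma$. Build an MDP with a non-goal start state. Action $a$ moves from it to goal $s$ with probability $x_a(s)/\gamma$, and otherwise to a non-goal sink. All states except the start are absorbing. The policy choosing $a$ then has
$$d(s)=(1-\gamma)\sum_{t\ge1}\gamma^t\,\frac{x_a(s)}\gamma=x_a(s)$$
at every goal $s$.

Now take $\gamma\ge1/2$, $x_1=0.4\cdot\mathbf 1_{g_1}$ and $x_2=0.2\cdot\mathbf 1_{g_2}$. At any mixture, the exact DDGC reward values action 1 at no less than $0.4\cdot0.6=0.24$, and action 2 at no more than $0.2$. So action 1 maximizes $\mathcal Z_\emptyset$, and exact DDGC selects it in every iteration. If $g_1$ fails, the resulting pool has value $0$, whereas the optimum is $0.18$.

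## B Proof of Lemma 3.2

This is the standard Frank–Wolfe argument (Jaggi, 2013; Singh et al., 2025), included for completeness.

Let $d=d[\bar\pi_{i-1}]$ and $u=d[\mu_i]$, and let $d^*$ be the marginal of a maximizer of $\mathcal Z_T$. The gradient of $\mathcal Z_T$ at $d$ is $g=(1-d)\mathbf 1_{\mathcal S^+\setminus T}$, and $\|g-r\|_\infty\le\xi$. Put $e=\eta+2\xi$ and $h_i=h_T(\bar\pi_i)$. Assumption 3.1 and concavity give
$$\langle g,u-d\rangle\ge\langle g,d^*-d\rangle-e\ge h_{i-1}-e.$$
Since $\|u-d\|_2^2\le2$, expanding the quadratic gives $h_i\le(1-\lambda_i)h_{i-1}+\lambda_ie+\lambda_i^2$. Multiplying by $i(i+1)$,
$$i(i+1)h_i\le(i-1)i\,h_{i-1}+2ie+4.$$
Summing over $i=1,\dots,L$ yields $h_L\le e+4/(L+1)$. ∎

## C Proof of Lemma 3.3

For any $A\subseteq\mathcal S^+$, the definition of the weights gives
$$\sum_{T'\subseteq A,\ |T'|=t+1}w(T')=\sum_{T\in\mathcal T_t,\ T\subseteq A}w(T)\,\hat d_T(A\setminus T).\tag{1}$$

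Take $A=\mathcal S^+$. By induction, the total weight at each level is at most $1$. Hence $|\mathcal T_t|\le\binom kt\theta^{-t}$, and summing over $t$ gives $|\mathcal T|\le(1+1/\theta)^k$.

Now fix $B$, and suppose that $\hat d_T(B\setminus T)\ge2\theta$ for every $T\in\mathcal T$ with $T\subseteq B$. Let $W_t$ be the total weight of the members of $\mathcal T_t$ contained in $B$, so $W_0=1$.

For $t<|B|$, equation (1) shows that the $(t+1)$-subsets of $B$ have total weight at least $2\theta W_t$. There are at most $\binom k{t+1}$ of them, so pruning removes weight at most $\theta^{t+1}$. Thus
$$W_{t+1}\ge2\theta W_t-\theta^{t+1}.$$
By induction, $W_t\ge\theta^t>0$ for all $t\le|B|$. Taking $t=|B|$ shows that $B\in\mathcal T$. But $\hat d_B(B\setminus B)=0$, a contradiction. ∎

## D Proof of Lemma 4.1

For $j=1,\dots,m$, set
$$\delta_j=\tfrac1{25}\big(\tfrac34\big)^j,\qquad \omega_j=\tfrac12\big(\tfrac23\big)^j.$$

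**The codes.** For $\delta\in(0,1]$,
$$\delta^{\delta k}\sum_{i\le\delta k}\binom ki\le(1+\delta)^k\le e^{\delta k}.$$
So a Hamming ball of radius $\delta k$ has at most $(e/\delta)^{\delta k}$ points. Greedy selection gives a code $C_j\subseteq\{0,1\}^k$ with pairwise distances greater than $\delta_jk$ and with $|C_j|\ge2^k(e/\delta_j)^{-\delta_jk}$.

Let $c$ range over the $k\times m$ binary matrices whose $j$th column lies in $C_j$ for every $j$. Using $\sum_{j\ge1}(3/4)^j=3$ and $\sum_{j\ge1}j(3/4)^j=12$,
$$\sum_j\delta_j\ln\frac e{\delta_j}\le\frac{3\ln(25e)+12\ln(4/3)}{25}<0.65<\ln2.$$
Hence there are at least $2^{km}2^{-k}=(q/2)^k$ such matrices.

**The pairs.** Let $\Omega=[k]\times\{0,1\}^m$, and write $c_i$ for the $i$th row of $c$. Define
$$B_c=\{(i,c_i):i\in[k]\},\qquad A_{c,j}=\{(i,u):u\text{ first differs from }c_i\text{ in position }j\}.$$
The sets $A_{c,j}$ partition $\Omega\setminus B_c$, and $|A_{c,j}|=kq2^{-j}$. Let $p_c$ spread mass $\omega_j$ uniformly over $A_{c,j}$ for each $j$.

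Then $p_c(B_c)=0$, the total mass is $\sigma=1-(2/3)^m\in[1/3,1]$, and
$$\|p_c\|_2^2=\sum_j\frac{\omega_j^2\,2^j}{kq}=\frac1{4kq}\sum_j\Big(\frac89\Big)^j\le\frac2q.$$

Finally, let $c'\ne c$, and let $j$ be the first column in which they differ. They differ there in more than $\delta_jk$ rows. For each such row $i$, we have $(i,c_i')\in A_{c,j}$. Therefore
$$p_c(B_{c'})>\delta_jk\cdot\frac{\omega_j2^j}{kq}=\frac1{50q}\Big(\frac34\cdot\frac23\cdot2\Big)^j=\frac1{50q}.\qquad∎$$

## E Proof of Theorem 4.3

**Upper bound.** Let $d^T$ denote the marginal in the MDP where $T$ is a trap. For $T\subseteq B$, couple the trajectories of a mixture under $T$ and under $B$. They agree until the first visit to $B\setminus T$. Call this time $\nu$, with $\gamma^\infty=0$.

The coupling gives $d^B\le d^T$ on $\mathcal S^+\setminus B$, and shows that the return drops by at most
$$\mathbb E[\gamma^\nu]\le H\,d^T(B\setminus T).$$
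The function $x-x^2/2$ is nonnegative, increasing and $1$-Lipschitz on $[0,1]$. Hence $\mathcal Z_B^*\le\mathcal Z_T^*$ and
$$h_B(\bar\pi)\le h_T(\bar\pi)+H\,d^T[\bar\pi](B\setminus T).$$

Run Algorithm 1 with exact marginals and $\eta=0$, treating each $T$ in its own trap MDP. Take $L=\lfloor10/\epsilon\rfloor$ and $\theta=\epsilon/(4H)$. Lemmas 3.2 and 3.3 apply unchanged. The gap is at most $4/(L+1)+2H\theta\le\epsilon$. The pool has at most $L(1+4H/\epsilon)^k\le2H^k(5/\epsilon)^{k+1}$ policies.

**Lower bound.** The goals in Theorem 4.2 are absorbing, so the two failure models agree on that MDP. This settles the cases $k=0$ and $H\le10^4$, with $c_1=10^{-4}c_0$.

Assume $k\ge1$ and $H>10^4$. Choose a power of two $q$ such that $\Lambda=H/q$ lies in $[2000\epsilon,4000\epsilon)$, and take the pairs from Lemma 4.1. The MDP starts at one of two non-goal states $s_1,s_2$, each with probability $1/2$.

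- At $s_1$, the agent chooses one of $q$ absorbing goals $g_\ell$.
- At $s_2$ and at every goal in $\Omega$, it chooses an index $c$ and moves to a state drawn from $p_c/\sigma$.

Every policy has return at most $\gamma$. Suppose $B_c$ fails. Always playing $c$, with $\ell$ uniformly random, gives
$$\mathcal Z^*_{B_c}\ge\gamma-\frac18\cdot\frac{18}q-\frac1{8q}>\gamma-\frac3q>\gamma-3\cdot10^{-4}\Lambda.\tag{2}$$

Consider the failure-free trajectory of a policy from $s_2$. Say that the policy has *type $c$* if $(1-\gamma)\sum_t\gamma^t\Pr[a_t=c]>1/2$. A policy has at most one type.

Take a policy not of type $c$. Let $\nu$ be the first time this trajectory visits $B_c$, and put $u=\mathbb E[\gamma^\nu]$. When $B_c$ fails, the return from $s_2$ is $\gamma-u$. Each action other than $c$ enters $B_c$ with probability at least $1/(50q)$, so
$$u\ge\frac1{50q}\sum_{t\ge0}\gamma^{t+1}\big(\Pr[a_t\ne c]-\Pr[\nu\le t]\big)\ge\kappa\big(\tfrac12-u\big),\qquad\kappa=\frac{\gamma\Lambda}{50}\le1.$$
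Hence $u\ge\kappa/4$. A mixture giving weight at least $1/2$ to such policies therefore has return at most $\gamma-\kappa/16\le\gamma-10^{-3}\Lambda$. By (2), its gap exceeds $7\cdot10^{-4}\Lambda>\epsilon$.

So an $\epsilon$-optimal mixture gives weight more than $1/2$ to type $c$. If the pool has $r$ policies of this type, then at most $r$ goals $g_\ell$ together carry mass at least $\gamma/4\ge1/8$. This gives $\mathcal Z_{B_c}\le\gamma-1/(128r)$. By (2), $1/(128r)\le2.2\epsilon$, so $r\ge1/(300\epsilon)$.

There are at least $(q/2)^k\ge(H/(8000\epsilon))^k$ types. The pool thus has at least $H^k(8000\epsilon)^{-(k+1)}$ policies. ∎

## F Proof of Theorem 5.1

Let $G$ be the set of goals that some policy visits with positive probability. We may assume $G\neq\emptyset$. Let $X\subseteq\mathbb R^G_{\ge0}$ be the polytope of marginals restricted to $G$. By convexity, $X$ contains a strictly positive vector $x^0$.

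**1. Choosing $\tau$.** For $\tau\ge0$, let $y_\tau$ be the unique maximizer of $\sum_{s\in G}\ln(y(s)+\tau)$ over $X$. First-order optimality gives
$$\sum_{s\in G}\frac{x(s)}{y_\tau(s)+\tau}\le D(\tau):=\sum_{s\in G}\frac{y_\tau(s)}{y_\tau(s)+\tau}\qquad\text{for all }x\in X.\tag{3}$$

If $|G|\le4k$, take $\tau=0$, so that $D(\tau)=|G|\le4k$.

Otherwise, take $\tau>0$ with $D(\tau)=4k$. Such a value exists by the intermediate value theorem:

- By compactness and uniqueness, $y_\tau$ is continuous for $\tau>0$, and so is $D$.
- We have $D(\tau)\le1/\tau$, which tends to $0$ as $\tau\to\infty$.
- Taking $x=x^0$ in (3) gives $y_\tau(s)+\tau\ge x^0(s)/|G|$. So $D(\tau)=|G|-\sum_s\tau/(y_\tau(s)+\tau)$ tends to $|G|$ as $\tau\to0$.

Write $y=y_\tau$ and $U=\{s\in G:y(s)\ge\tau\}$. In both cases, (3) implies that for all $x\in X$,
$$x(G\setminus U)\le8k\tau,\qquad\sum_{s\in U}\frac{x(s)}{y(s)}\le8k.\tag{4}$$

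**2. Forming cells.** Make each element of $U$ a cell. Group the other goals greedily into cells with $y$-mass in $[\tau,2\tau)$, leaving a remainder of mass less than $\tau$. When $\tau=0$ there are no other goals. Let $M$ be the number of cells.

Each cell contributes between $1/2$ and $2$ to $D(\tau)$, and the remainder contributes less than $1$. Hence $|U|\le M\le8k$. If $\tau>0$, we also have $4k<2M+1$, so $M\ge2k$.

**3. The pool.** By Carathéodory's theorem in $\mathbb R^M$, some mixture $\bar\pi$ of at most $8k+1$ policies gives every cell the same mass as $y$ does. Store these policies. For every nonempty $I\subseteq U$ with $|I|\le j$, also store a policy maximizing $d[\pi](I)$. The pool $P$ has at most the stated size.

**4. Retention.** Fix a failure set $B$. Let $v=\max_{\pi\in P}J_B(\pi)$ and $A=U\setminus B$. By linearity, $v\ge J_B(\bar\pi)\ge y(A)$.

We also have $v\ge k\tau$. This is trivial if $\tau=0$. If $\tau>0$, at least $k$ cells are disjoint from $B$, and each has mass at least $\tau$ under $\bar\pi$.

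Take any $x\in X$. By (4), $x(G\setminus U)\le8v$.

Let $I$ consist of the $j$ elements of $A$ with the largest values of $x$, or of all of $A$ if $|A|\le j$. The policy stored for $I$ shows that $x(I)\le v$. Consequently $x(s)\le v/j$ for $s\in A\setminus I$. By Cauchy–Schwarz and (4),
$$x(A\setminus I)^2\le\Big(\sum_{s\in A\setminus I}\frac{x(s)}{y(s)}\Big)\Big(\sum_{s\in A\setminus I}x(s)y(s)\Big)\le8k\cdot\frac vj\cdot y(A)\le\frac{8k}j\,v^2.$$
Adding the three parts gives $x(G\setminus B)\le(9+\sqrt{8k/j})\,v$. Maximizing over $x$ completes the proof. ∎

The table entry for retention $\alpha$ follows by taking $j=\lceil144\alpha^2k\rceil$ and using $\sum_{i\le j}\binom{8k}i\le(8ek/j)^j$.

## G Proof of Theorem 5.2

Suppose $C\subseteq[q]^b$ has more than $K$ words, any two of which agree in at most $a$ positions, and suppose $bq\le k$. Use the goals $[b]\times[q]$. For each $c\in C$, include an action leading to a uniformly random absorbing goal in $\{(i,c_i):i\in[b]\}$.

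A pool of at most $K$ policies omits some word $c$. Let all goals outside the support of $c$ fail. The pool then retains at most an $a/b$ fraction. We use whichever of the following two codes gives the smaller bound.

**Reed–Solomon code.** Choose a power of two $q$ with $\sqrt k/2<q\le\sqrt k$, so that $q\ge k^{1/4}$. Set $b=q$ and $a=\lfloor\log_qK\rfloor$. Then
$$\frac ab\le\frac{8\ln K}{\sqrt k\,\ln k}.$$
If $a\ge q$ the bound is trivial. Otherwise, take the evaluation vectors of the $q^{a+1}>K$ polynomials of degree at most $a$ over $\mathbb F_q$.

**Random code.** Set $a=\lceil2\ln(K+1)\rceil\le3\ln(K+1)$, $q=\lfloor\sqrt{8k/a}\rfloor$ and $b=\lfloor aq/8\rfloor$. If $q<8$, the claimed bound exceeds $1$. Otherwise $bq\le k$ and
$$\frac ab\le\frac{16}q\le\sqrt{\frac{128a}k}\le20\sqrt{\frac{\ln(K+1)}k}.$$
Two independent uniform words agree in at least $a$ positions with probability at most
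$$\binom ba q^{-a}\le(e/8)^a<e^{-a}\le(K+1)^{-2}.$$
By a union bound, some $K+1$ words pairwise agree in fewer than $a$ positions. They are distinct because $a\le b$. ∎

## H Proof of Theorem 5.3

We use a weighted set-pair inequality. Its induction on a popular element follows Erdős and Rado (1960).

**Lemma H.1.** *Let $p_1,\dots,p_M$ be nonnegative vectors of mass at most $1$, and let $B_1,\dots,B_M$ be sets of size at most $k$. Suppose $p_j(B_j)=0$ for all $j$, and $p_j(B_i)\ge\epsilon$ whenever $j<i$. Then $M\le\sum_{t=0}^k\epsilon^{-t}$.*

*Proof.* For $k=0$ we have $M\le1$. Let $k\ge1$ and $M\ge2$. Then
$$\sum_sp_1(s)\,|\{i>1:s\in B_i\}|\ge\epsilon(M-1),$$
so some $s$ lies in at least $\epsilon(M-1)$ of the sets. For each such set $B_i$ we have $p_i(s)=0$. The corresponding pairs $(p_i,B_i\setminus\{s\})$ therefore satisfy the hypothesis with $k-1$. By induction, $\epsilon(M-1)\le\sum_{t<k}\epsilon^{-t}$. ∎

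**Upper bound.** If $J_\emptyset^*=0$, one policy suffices. Otherwise, start with no policies. Call a failure set $B$ *unserved* if $J_B^*>0$ and no stored policy has $J_B\ge(1-\epsilon)J_B^*$. At step $j$, choose an unserved $B_j$ with the largest $J^*_{B_j}$, and store a policy $\pi_j$ that is optimal for it. Stop when no set is unserved.

Let $p_j$ be the restriction of $d[\pi_j]$ to $\mathcal S^+\setminus B_j$, divided by $J^*_{B_j}$. For $j<i$, the set $B_i$ was unserved both before and after step $j$. Hence
$$\big(1-p_j(B_i)\big)J^*_{B_j}\le J_{B_i}(\pi_j)<(1-\epsilon)J^*_{B_i}\le(1-\epsilon)J^*_{B_j}.$$
So $p_j(B_i)>\epsilon$, and Lemma H.1 bounds the number of steps.

**Lower bound.** The claim is trivial for $\epsilon>1/100$. Otherwise choose a power of two $q$ with $1/(100\epsilon)<q\le1/(50\epsilon)$. Apply Supplementary A to the vectors $\gamma p_c$ from Lemma 4.1. When $B_c$ fails, every action other than $c$ retains less than a $1-1/(50q)\le1-\epsilon$ fraction. So all actions must be stored, and there are at least $(q/2)^k\ge(200\epsilon)^{-k}$ of them. ∎

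**Small MDPs.** The instance above has exponentially many actions. A slightly weaker bound holds with few states and actions. For small $\epsilon$, let $q=\lfloor1/(\epsilon\log_2(1/\epsilon))\rfloor\ge2$. Start uniformly in one of $k$ non-goal states. In state $i$, action $u\in[q]$ leads to a uniformly random absorbing goal $(i,u')$ with $u'\ne u$.

A policy is a word $c\in[q]^k$. When $\{(i,z_i):i\in[k]\}$ fails, it retains the fraction $1-\mathrm{dist}(c,z)/(k(q-1))$, where $\mathrm{dist}$ is Hamming distance. So one policy achieves retention $1-\epsilon$ for at most $2^kq^{\epsilon kq}\le4^k$ of the $q^k$ words $z$. At least $(q/4)^k$ policies are therefore needed, in an MDP with $O(kq)$ states and $q$ actions.
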